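# A Short Proof of the Round-Robin ETC Regret Bound in Two-Sided Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a two-sided matching bandit, players and arms both learn their preferences from noisy rewards. Zhang and Fang [2024] proved that their decentralized algorithm, Round-Robin ETC, has $O(K\log T/\Delta^2)$ player-optimal stable regret against any rational arms. Their proof follows chains of influence between players and then inducts over the groups that stop exploring together. We give a simpler proof that needs neither device. The communication step ends at a fixed point, where every available arm prefers every departing player to every player who stays. The whole execution is therefore a single run of deferred acceptance. The proof is self-contained and keeps the algorithm, the assumptions and the explicit bound, for both sides of the market.

## 1 INTRODUCTION

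Stable matching is the standard model for markets in which both sides choose, such as hiring and school admission. When preferences are known, deferred acceptance finds the stable matching that is best for the proposing side [Gale and Shapley, 1962]. On many platforms, however, participants learn what a partner is worth only by being matched with that partner. An early rejection may then be a mistake, and a proposer who trusts it may lose her best stable partner.

Zhang and Fang [2024] showed that the proposing side can still reach its optimal stable matching with logarithmic regret. Their players exchange no messages and see only their own outcomes. Their arms may use any learning rule that meets a mild rationality condition. The analysis is delicate because players commit at different times, and each commitment must be right for the entire market.

This paper gives a simpler proof of their main result, Theorem 1. We show directly that the players who commit outrank those who stay, on every available arm. We can then treat all commitments at once, by the classical blocking-pair argument. The only outside result we use is the subgaussian tail bound.

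### 1.1 RELATED WORK

Das and Kamenica [2005] brought bandit learning into matching markets, and Liu et al. [2020] analyzed stable regret. When only the players learn, Zhang et al. [2022] and Kong and Li [2023] obtain logarithmic player-optimal regret for general preferences. The first of these already communicates through collisions and organizes the players in layers.

For two-sided learning, Pagare and Ghosh [2024] study explore-then-commit methods, and Basu [2025] certifies matchings through super-stability. Chen et al. [2026] allow players to arrive and depart. These works analyze other algorithms under other assumptions (Table 1). The original proof is the only earlier proof of Theorem 1 that we know.

Table 1: Logarithmic guarantees for two-sided learning.

| | Assumptions | Guarantee |
|---|---|---|
| [Pagare and Ghosh, 2024] | shared blackboard | $O(K\log T/\Delta_*^2)$, player-optimal |
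| [Basu, 2025] | shared flags, local messages | $O(K\log T/\Delta_{\mathcal A}^2)$, pessimal |
| [Chen et al., 2026], static case | prescribed arm protocol | $O(K^4\log T/\Delta_*^2)$, player-optimal |
| [Zhang and Fang, 2024], reproved here | any rational arms, comparable gaps | $O(K\log T/\Delta^2)$, player-optimal |

Here $K$ is the number of arms, $\Delta$ is the smallest player gap, $\Delta_*$ is the smallest gap on either side, and $\Delta_{\mathcal A}$ is Basu's admissible gap.

Several of our ingredients are borrowed. The deletion rule in Lemma 1 is a one-sided form of a known reduction of preference lists [Gusfield and Irving, 1989, Balinski and Ratier, 1997, Gutin et al., 2024], and its proof is that of Gale and Shapley. Kong and Li [2024] analyze a different bandit algorithm as an online run of deferred acceptance. The confidence calculations in Lemma 3 are those of Zhang and Fang, including the idea of examining the two closest arms of the first confident player. Our contribution is the fixed-point treatment of communication and the resulting reduction to one deletion process.

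## 2 MODEL

There is a set $\mathcal N$ of $N$ players and a set $\mathcal K$ of $K\ge\max\{N,2\}$ arms. Player $j$ has utility $u_{jk}\in[0,1]$ for arm $k$, and arm $k$ has utility $u^a_{kj}\in[0,1]$ for player $j$. Utilities are unknown and preferences are strict. We write $i\succ_k j$ when $u^a_{ki}>u^a_{kj}$. The gaps are

$$\Delta_j=\min_{k\ne k'}|u_{jk}-u_{jk'}|,\qquad \Delta=\min_j\Delta_j,\qquad \Delta^a=\min_k\min_{i\ne j}|u^a_{ki}-u^a_{kj}|.$$

As in the original theorem, a constant $D>0$ satisfies $\Delta_j\le D\Delta^a$ for all $j$.

At each of $T$ steps, every player pulls an arm. A pulled arm accepts one of its candidates and rejects the others. If $k$ accepts $j$, they draw fresh rewards from fixed 1-subgaussian distributions with means $u_{jk}$ and $u^a_{kj}$. Unmatched participants receive zero. A player observes only her own rewards and rejections.

### 2.1 REGRET FOR BOTH SIDES

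A player and an arm *block* a matching if each prefers the other to their assignment, where any partner is better than none. A matching is *stable* if no pair blocks it.

The player-optimal regret $\overline R_j(T)$ is $T$ times the largest utility of $j$ in a stable matching, minus her expected total reward. The arm-pessimal regret $\underline R^a_k(T)$ is $T$ times the smallest utility of $k$ in a stable matching, minus its expected total reward. Being unmatched has utility zero. Since expected rewards equal expected utilities, we count regret in utilities, and each step costs at most 1.

### 2.2 ARMS' STRATEGIES

Let $N^a_{kj}$ be the number of rewards that arm $k$ has received from player $j$, and let $\hat u^a_{kj}$ be their mean. Let $\mathcal E^a$ be the event that

$$|\hat u^a_{kj}-u^a_{kj}|<2\sqrt{\log T/N^a_{kj}}$$

for all $k,j$ and at all times with $N^a_{kj}\ge1$. Call an arm *accurate* when it accepts its truly best candidate.

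**Definition 1** (Zhang and Fang [2024])**.** *An arm is $R$-rational if, on $\mathcal E^a$, it is accurate whenever it has at least $R\log T/(\Delta^a)^2$ samples of every player.*

## 3 ROUND-ROBIN ETC ALGORITHM

### 3.1 CHALLENGES AND SOLUTIONS

The main difficulty is that players commit at different times. The original proof handles this in its Lemmas 6–8. It defines influence through sequences of distinct players, proves transitivity by splicing sequences, and follows a rejection along such a sequence. It then inducts over the departing groups, using the observation that a player without influence on another cannot change her Gale-Shapley outcome.

We look only at the last pass of communication. Nothing changes in that pass, so every departing player has just beaten every staying player on every available arm (Lemma 4). This one fact shows both that the staying players detect the occupied arms and that every lasting rejection is a valid step of deferred acceptance. We never compare the stable matchings of a submarket with those of the whole market.

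A second difficulty is that the arms must be accurate before any player trusts them. The original Lemma 4 applies a fixed-sample tail bound to the first confident player, although both that player and her sample size depend on the data. We use a union bound over players and rounds instead. Its cost fits within the stated bound, because some exploration steps already match a player to her optimal stable arm.

### 3.2 ROUND-ROBIN ETC

We restate Algorithm 1 of Zhang and Fang [2024] with its subroutines. Put

$$c=\max\{2,\ \sqrt R D/2+1\},\qquad m=K^2\lceil\log T\rceil .$$

Each remaining player stores the number $N_2$ of remaining players and the set $\mathcal K_2$ of available arms, with $K_2=|\mathcal K_2|$. Initially $N_2=N$ and $\mathcal K_2=\mathcal K$.

**Index assignment** ($N_2$ steps). All players without an index pull the first available arm. The one accepted at step $t$ takes index $t$ and moves to the second available arm. This assigns the indices $1,\dots,N_2$ however the arm chooses.

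**Round robin.** The remaining players repeat the following round.

1. *Exploration* ($K_2m$ steps). They cycle through $\mathcal K_2$, offset by their indices. A player with $n$ exploration rewards from an arm forms the interval of radius $c\sqrt{\log T/n}$ around their mean. She is *confident* if her intervals for $\mathcal K_2$ are pairwise disjoint. She sets her flag to 1 if she is confident and to 0 otherwise.

2. *Communication* ($N_2$ passes of $N_2(N_2-1)K_2$ steps). A pass has one step for each transmitter $i$, receiver $j\ne i$ and arm $k\in\mathcal K_2$, in a fixed order. The receiver pulls $k$, the transmitter pulls $k$ exactly when her flag is 0, and the other remaining players avoid $k$. A rejected receiver sets her flag to 0. Players who finish with flag 1 are *successful*, and the other remaining players are *unsuccessful*.

3. *Gale-Shapley* ($N_2^2$ steps). Each remaining player ranks $\mathcal K_2$ by empirical mean and pulls the best arm that has not rejected her during this run. Each successful player then *leaves*, taking the arm she has reached.

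4. *Update* ($N_2K_2$ steps, then index assignment). Each unsuccessful player in turn tests every arm of $\mathcal K_2$ by pulling it.¹ Afterwards she removes from $\mathcal K_2$ the arms that rejected her tests, and lowers $N_2$ by their number. Indices are then reassigned.

**Exploitation.** A player who has left pulls her arm at every later step.

Outside exploration, a round therefore lasts at most

$$H=N\big(KN(N-1)+N+K+1\big)$$

steps.

¹ The original pseudocode lists no action for unsuccessful players waiting during a test. As in communication, we take them to avoid the tested arm.

### 3.3 REGRET ANALYSIS

**Theorem 1** (Zhang and Fang [2024])**.** *Suppose that all players follow Round-Robin ETC and all arms are $R$-rational. Let $r=\lceil 4(c+2)^2/(K^2\Delta^2)\rceil$. For every player $j$ and arm $k$, both $\overline R_j(T)$ and $\underline R^a_k(T)$ are at most*

$$B=N+K^3r\lceil\log T\rceil+Nr\big(KN(N-1)+N+K+1\big)+4KN+2 .$$

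Since $(K-1)\Delta\le1$, we have $r\le 8(c+2)^2/(K^2\Delta^2)$. Only the second term of $B$ depends on $T$, so $B=O(K\log T/\Delta^2)$ as $T\to\infty$ for fixed $R$ and $D$.

*Proof Sketch.* On one good event, confident players rank correctly, arms are accurate once anyone is confident, and everyone leaves by round $r$. Record a rejection only if it occurs in an availability test or in a player's final Gale-Shapley run. By the fixed-point property, every recorded rejection is caused by a preferred player who is pulling her best remaining arm. Hence the final matching is player-optimal, and it remains to count steps. Appendices A and B give the full proof. □

## 4 CONCLUSION

Once the estimates are reliable, Round-Robin ETC carries out deferred acceptance with pauses for learning. Its communication step ensures that the players who pause cannot displace those who proceed. Reading the algorithm this way gives the full bound of Zhang and Fang, for players and arms together.

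## A *GALE-SHAPLEY* AS A DELETION PROCESS

Both lemmas in this appendix are classical, and we prove them for completeness. Give each player a list of arms, initially $\mathcal K$. She *claims* the truly best arm on her list.

**Lemma 1.** *Suppose entries are deleted one at a time, and $k$ is deleted from $j$'s list only while some player $i\succ_k j$ claims $k$. If the players end up claiming distinct arms $\mu(j)$, then $\mu$ is the player-optimal stable matching.*

*Proof.* The best claimant of an arm cannot lose it, so an arm's best claimant only improves. If $j$ prefers $k$ to $\mu(j)$, then $k$ was deleted from her list, so $k$ prefers its final claimant to $j$. Thus $\mu$ is stable.

Let $M$ be any stable matching. Suppose some player $j$ loses $k=M(j)$, and consider the first such deletion. Some $i\succ_k j$ claims $k$ at that moment. Either $i$ is unmatched in $M$, or $M(i)\neq k$ is still on her list. In both cases $(i,k)$ blocks $M$, a contradiction. So $M(j)$ stays on $j$'s list, and she likes $\mu(j)$ at least as much. □

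**Lemma 2.** *If $n$ players run step 3 on at least $n$ unoccupied arms, they reach distinct arms within $n^2$ steps.*

*Proof.* An accepted player repeats her pull, so an arm that is pulled once is pulled for the rest of the run. At a player's $n$-th rejection, $n$ different arms would therefore be accepting other players, which is impossible. So there are at most $n(n-1)<n^2$ rejections. Some step has none, and from then on nobody moves. □

## B REGRET PROOF

Regret is at most $T$, so assume $T>B$. Then $r$ full rounds fit within the horizon, and $rm\le T$.

Draw the rewards in advance as $2KN$ streams. For each pair $(j,k)$, one stream supplies $j$'s exploration rewards from $k$, and another supplies all of $k$'s rewards from $j$. Let $\hat u_{jk}(s)$ be the mean of the first $sm$ entries of the player's stream, and put $w_s=\sqrt{\log T/(sm)}$. Say that $j$ *separates* a set of arms at stage $s$ if her values $\hat u_{jk}(s)$ on that set are pairwise more than $2cw_s$ apart.

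We use the standard tail bound [Lattimore and Szepesvári, 2020, Chapter 5]: a mean of $n$ independent $\sigma$-subgaussian variables deviates from its expectation by $\epsilon$ or more with probability at most $2e^{-n\epsilon^2/(2\sigma^2)}$. For $\epsilon=2\sqrt{\log T/n}$, this is $2T^{-2/\sigma^2}$.

**Lemma 3.** *There is an event $\mathcal G\subseteq\mathcal E^a$ with $\Pr[\neg\mathcal G]\le(4KN+2Nr)/T$ on which, for all $j$ and $s\le r$:*

*(a) if $\hat u_{jk}(s)-\hat u_{jk'}(s)>2cw_s$, then $u_{jk}>u_{jk'}$;*

*(b) player $j$ separates $\mathcal K$ at stage $r$;*

*(c) if $j$ separates $\mathcal K$ at stage $s$, then $sm\ge R\log T/(\Delta^a)^2$.*

*Proof.* For each $j$, fix two arms $k_j,k'_j$ whose utilities differ by $\Delta_j$. Let $\mathcal G$ be the event that:

- in every stream and for every $n\le T$, the mean of the first $n$ entries has error less than $2\sqrt{\log T/n}$;
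- $|\hat u_{jk_j}(s)-\hat u_{jk'_j}(s)|<\Delta_j+2w_s$ for all $j$ and $s\le r$.

The first condition implies $\mathcal E^a$ and fails with probability at most $2KN\cdot T\cdot2T^{-2}$. Differences of independent rewards are $\sqrt2$-subgaussian, so the second fails with probability at most $Nr\cdot2T^{-1}$.

On $\mathcal G$, every empirical difference at stage $s$ has error less than $4w_s$. This gives (a), since $c\ge2$. It also gives (b), since the choice of $r$ makes $\Delta\ge(2c+4)w_r$. Under the hypothesis of (c), we have $2cw_s<\Delta_j+2w_s$, and so

$$\sqrt R\,D\,w_s\le(2c-2)w_s<\Delta_j\le D\Delta^a .$$

Dividing by $D$ and squaring proves (c). □

Call a round *consistent* if, at its start, the departed players occupy distinct arms and every remaining player stores the true number of remaining players and the true set of unoccupied arms. In such a round the indices are $1,\dots,N_2$ and $N_2\le K_2$, so exploration has no conflicts.

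**Lemma 4.** *In a consistent round whose arms are accurate during communication, every available arm prefers every successful player to every unsuccessful player.*

*Proof.* Flags only drop from 1 to 0, and none drops unless one is 0 initially. So at most $N_2-1$ flags drop, and one of the $N_2$ passes changes nothing. The receivers' outcomes depend only on the flags and the true preferences, so no later pass changes anything either. In that pass, each successful player competed as a receiver against each unsuccessful player on each available arm, and won. □

*Proof of Theorem 1.* We work on $\mathcal G$ until the final display.

**Step 1: all rounds are consistent, and everyone leaves by round $r$.** Round 1 is consistent. Suppose rounds $1,\dots,s$ are consistent, with $s\le r$. In round $s$, each remaining player has $sm$ exploration samples of each available arm. She is therefore confident exactly when she separates $\mathcal K_2$ at stage $s$.

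If nobody is confident, then nobody leaves, no test is rejected, and the next round is consistent.

Otherwise, let $s_0\le s$ be the first round with a confident player. Nobody left before that round. So this player separated all of $\mathcal K$, and every arm had at least $s_0m$ samples of every player. By Lemma 3(c) and rationality, all arms are accurate from the end of that exploration onward. In round $s$, the successful players take distinct arms by Lemma 2. By Lemma 4, a test is rejected exactly when a successful player has taken the tested arm. The updates are thus correct, and the next round is consistent.

If round $r$ is reached, all remaining players are confident by Lemma 3(b). No flag drops, and they all leave. Let $\mu(j)$ be the arm that $j$ takes. These arms are distinct.

**Step 2: $\mu$ is the player-optimal stable matching.** In the setting of Lemma 1, delete $k$ from $j$'s list whenever $k$ rejects $j$ in either of two situations:

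1. $j$ is testing $k$;
2. $j$ is successful and is running Gale-Shapley.

At the start of each round, every remaining player's list is then $\mathcal K_2$. A successful player is confident, so she ranks $\mathcal K_2$ correctly by Lemma 3(a). From the start of her final Gale-Shapley run, she therefore always pulls the arm she claims. In particular, her final claim is $\mu(j)$.

Every deletion occurs in a round with a successful player. By Step 1, the arm $k$ is then accurate, so it accepts some $i\succ_k j$. This player $i$ is successful: in situation 1 she has just taken $k$, and in situation 2 Lemma 4 rules out an unsuccessful winner. Hence $i$ claims $k$. An accepted player loses no entry during that time step, so simultaneous deletions can be made in any order. Lemma 1 now applies.

**Step 3: counting.** Fix $j$ and let $k=\mu(j)$. By Step 2, a time step that matches $j$ with $k$ adds no positive regret for either of them. Every step after the last departure is such a step.

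During an exploration, either $j$ has left and is alone on $k$, or $k$ is available and she visits it $m$ times. So the pair misses at most $(K-1)m$ steps of each exploration. It misses at most $H$ other steps per round, and at most $N$ steps before the first round.

Charging $T$ on $\neg\mathcal G$, we find that both $\overline R_j(T)$ and $\underline R^a_k(T)$ are at most

$$N+r(K-1)m+rH+4KN+2Nr\;=\;B-2-r(m-2N)\;\le\;B,$$

because $m\ge K^2\ge2N$. An arm unmatched in $\mu$ has benchmark utility zero, so its regret is at most zero. □
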